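\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}_b}
\newcommand{\Ps}[1]{\mathcal{P}^*_{#1}}
\newcommand{\Es}[1]{\mathbb{E}^*_{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dr}{\psi_{\mathrm{DR}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Factoring the Error: A Short Proof of Identification\\ in Proximal Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When logged actions depend on a hidden state, the usual methods for evaluating a new policy are biased. Bennett and Kallus proved that, given suitable proxies and bridge functions, the policy value is nonetheless the mean of a doubly robust score. We give a short, direct proof of this theorem under its original assumptions. At each step, the score minus a counterfactual outcome is a sum of products of two conditionally independent residuals, and a one-line computation shows that each product has mean zero. No importance sampling or regression formula has to be established first. The same factorization gives an exact remainder, from which we also derive asymptotic normality and semiparametric efficiency, the latter after correcting a normalization in the definition of the model.
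\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks what a proposed policy would earn, using only trajectories logged under another one. It is especially difficult when whoever chose the logged actions saw something that the log omits.

Suppose, for instance, that a clinic wants to assess a dosing rule based on laboratory values, while its physicians also took account of how each patient looked. This unrecorded condition drives both doses and outcomes, so reweighting by the recorded variables gives the wrong answer. \citet{BK}, henceforth BK, model such data by a partially observed Markov decision process (POMDP) and show that two proxies of the hidden state per step can be enough. Their main result, Theorem~2 of that paper, writes the policy value as the mean of a score built from two families of bridge functions. Their Theorems~3 and~4 show that the resulting estimator is asymptotically normal and efficient.

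In this paper we give a simpler proof of the main result. It covers general state and observation spaces, history-dependent target policies, and arbitrary solutions of the bridge equations, with no condition of completeness, uniqueness, or boundedness on the bridges. The proof consists of an algebraic identity, one orthogonality computation, and a telescoping sum. It is given in full in Appendix~\ref{apx:id} and uses only elementary properties of conditional expectation. We then reuse the identity to shorten the proofs of the two estimation theorems.

\section{Related Work}

First, the closest work is on identification with proxies, which was developed by \citet{MGT} and \citet{Cui}. BK build on the one-step theory of \citet{KMU}. That theory proves importance sampling and regression formulas for latent bridges, shows that latent bridges solve observable equations, and transfers each formula to all observable solutions by pairing it with a bridge of the opposite kind. \citet{Shi} give results of the same form for POMDPs. The insight that one latent bridge and the opposite observable equation suffice is found in both papers, and we use it too. \citet{Shi}, \citet{Lu}, and \citet{MQZ} work with bridges defined by Bellman-type equations, and \citet{Ying} and \citet{Gao} treat longitudinal studies under completeness conditions. These results have different hypotheses and scores from BK's theorem, for which we know of no proof besides the original.

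Second, our tools come from the literature on double robustness. Writing an augmented weighting score as a potential outcome plus a product is the standard way to check double robustness when all confounders are observed; see \citet{LD}. Our contribution is to carry out the whole proximal argument with this device. Recursive doubly robust scores appear in \citet{JL} and \citet{Luedtke}, and the idea of changing the policy one step at a time is taken from BK.

Finally, exact product remainders are studied by \citet{RSR}, by \citet{Ghassami} for proximal problems, and by \citet{CNSS} for nested regressions. Our passage from such a remainder to asymptotic normality is the usual cross-fitting argument \citep{DML}.

\section{Problem Setting}

Consider a POMDP with horizon $H$ and finite action set $\mathcal A$. At time $t$ a hidden state $S_t$ emits an observation $O_t$ and an action $A_t$ is taken. A bounded reward $R_t$ and the next state are then drawn given $(S_t,A_t)$. The observed history is $\tau_t=(O_0,(O_s,A_s,R_s)_{s\le t})$, where $O_0$ is a prior observation. The logging policy draws $A_t$ from $\pi_b^{(t)}(\cdot\mid S_t)$. The deterministic target policy recommends $E_t=\pi_e^{(t)}(O_t,\tau_{t-1})$, and we put $I_t=\ind{A_t=E_t}$.

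Let $\Ps{t}$, with expectation $\Es{t}$, be the law of the process that uses $\pi_e$ before time $t$ and $\pi_b$ from time $t$ on. Write $\Pb=\Ps{1}$, $\E_b=\Es{1}$, and $\E_e=\Es{H+1}$. The data are $n$ independent copies of $\tau_H$ under $\Pb$. For a discount factor $\gamma\in(0,1]$, the target is
\[
 v=\sum_{t=1}^H\gamma^{t-1}\E_e[R_t].
\]

\section{Identification Theory}

We first state BK's assumptions and theorem, and then describe what the new proof saves.

\subsection{Identification by Bridge Functions}

For each $t$, fix proxies $Z_t,W_t$, which are functions of $\tau_H$, and a confounder $U_t$ of which $S_t$ is a function. Let $D_t=(Z_t,W_t,A_t,E_t,R_t)$. An \emph{outcome at time $t$} is a function $Y$ of $(R_t,D_{t+1:H})$. Its potential outcome $Y(a)$ is the value it takes when the action at time $t$ is set to $a$. By the meaning of these terms,
\begin{equation}\label{eq:po}
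 Y(A_t)=Y,\qquad \text{and $Y(E_t)$ has under $\Ps{t}$ the law that $Y$ has under $\Ps{t+1}$.}
\end{equation}
As in Appendix~B of BK, the functions $q(Z_t,A_t)$ and $h(W_t,A_t)$ and the outcomes considered at time $t$ are understood to be square integrable under $\Ps{t}$. Conditional identities hold almost surely and for every $a\in\mathcal A$.

\begin{assumption}[Negative controls]\label{as:nc}
For every $t$, $a$, and outcome $Y$ at time $t$, under $\Ps{t}$,
\[
 (Z_t,A_t)\indep(W_t,E_t,Y(a))\mid U_t.
\]
\end{assumption}

\begin{assumption}[Latent bridges]\label{as:br}
For every $t$ and $a$, $\Ps{t}(A_t=a\mid U_t)>0$. For every $t$ and outcome $Y$ at time $t$, there are functions $\bar q$ and $\bar h$ with
\begin{align*}
 \Es{t}[\bar q(Z_t,A_t)\mid U_t,A_t=a]&=\Ps{t}(A_t=a\mid U_t)^{-1},\\
 \Es{t}[I_tY-\bar h(W_t,A_t)\mid U_t,A_t=a]&=0.
\end{align*}
\end{assumption}

Next, define the one-step score
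\[
 \Phi_t(q,h,Y)=\sum_a h(W_t,a)+q(Z_t,A_t)\big(I_tY-h(W_t,A_t)\big).
\]
Given functions $(q_t,h_t)_{t\le H}$, set $\psi_{H+1}=0$ and, going backward,
\begin{equation}\label{eq:rec}
 Y_t=R_t+\gamma\psi_{t+1},\qquad \psi_t=\Phi_t(q_t,h_t,Y_t).
\end{equation}
Each $\psi_t$ is a function of $D_{t:H}$, so $Y_t$ is an outcome at time $t$. Also let $\eta_t=\prod_{s<t}I_s\,q_s(Z_s,A_s)$.

\begin{theorem}[BK, Theorem 2]\label{thm:id}
Under Assumptions~\ref{as:nc} and~\ref{as:br}, the equations
\begin{align}
 \Es{t}[q_t(Z_t,A_t)\mid W_t,A_t=a]&=\Ps{t}(A_t=a\mid W_t)^{-1},\label{eq:q}\\
 \Es{t}[I_tY_t-h_t(W_t,A_t)\mid Z_t,A_t=a]&=0\label{eq:h}
\end{align}
are solvable for every $t$ and every outcome $Y_t$. If $(q_t,h_t)_{t\le H}$ are any solutions with $Y_t$ given by \eqref{eq:rec}, then $v=\E_b[\dr]$, where
\begin{equation}\label{eq:dr}
 \dr=\sum_{t=1}^H\gamma^{t-1}\Big(\eta_{t+1}R_t+\eta_t\sum_a h_t(W_t,a)-\eta_t\,q_t(Z_t,A_t)h_t(W_t,A_t)\Big).
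\end{equation}
\end{theorem}

The idea of the proof is to subtract the counterfactual outcome before taking any expectation:
\begin{equation}\label{eq:factor}
 \Phi_t(q,h,Y)-Y(E_t)=\sum_a
 \underbrace{\big(\ind{A_t=a}\,q(Z_t,a)-1\big)}_{\alpha_a}\,
 \underbrace{\big(\ind{E_t=a}\,Y(a)-h(W_t,a)\big)}_{\beta_a}.
\end{equation}
The two factors lie on opposite sides of the independence in Assumption~\ref{as:nc}. Equation~\eqref{eq:h} says that the mean of $\alpha_a\beta_a$ does not depend on $q$. At $q=\bar q$ the first factor is centered given $U_t$, so that mean is zero. See Appendix~\ref{apx:id} for the details.

\subsection{Comparison with Earlier Arguments}

BK reach the doubly robust formula last. They prove an importance sampling formula and a regression formula for latent bridges, an inclusion of latent bridges among observable ones, and an identity linking the two formulas. They then extend both formulas to observable bridges and combine them. This is applied to each reward separately, with a triangular array of outcome bridges that is summed at the end. In all it takes five lemmas, three corollaries, and an auxiliary theorem.

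Identity \eqref{eq:factor} makes these intermediate formulas unnecessary. The proof of $v=\E_b[\dr]$ invokes Assumption~\ref{as:nc} once, and it uses neither $\bar h$, nor \eqref{eq:q}, nor the inclusion of latent bridges among observable ones. Exchanging the roles of the two factors gives the following strengthening, a proximal form of the sequential double robustness of \citet{Luedtke}.

\begin{corollary}\label{cor:sdr}
Under Assumptions~\ref{as:nc} and~\ref{as:br}, $v=\E_b[\dr]$ whenever at least one of \eqref{eq:q} and \eqref{eq:h} holds at each $t$.
\end{corollary}

The importance sampling and regression formulas, from which earlier proofs start, are the special cases $h_t\equiv0$ and $q_t\equiv0$.

\section{Policy Value Estimators}

We next consider estimation. Nothing in this section is needed for Theorem~\ref{thm:id}. Split the sample into a fixed number $K\ge2$ of folds of nearly equal size. On each fold, evaluate \eqref{eq:dr} with estimates $(\hat q_t,\hat h_t)$ fitted on the other folds, and let $\hat v$ be the average of the $n$ scores. Norms are under $\Pb$ unless indicated, and we write
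\[
 \delta_t=\|(\hat q_t-q_t)(Z_t,A_t)\|_2,\qquad \kappa_t=\max_a\|(\hat h_t-h_t)(W_t,a)\|_2.
\]

\subsection{Asymptotic Normality}

\begin{assumption}[Nuisance rates]\label{as:rate}
The variables $q_t(Z_t,A_t)$ and $h_t(W_t,a)$ are bounded. On each fold, their estimates have supremum norm $O_p(1)$, the errors $\delta_t,\kappa_t$ are $o_p(1)$, and
\[
 \delta_t\kappa_s=o_p(n^{-1/2})\quad(t\le s),\qquad \delta_t\delta_s=o_p(n^{-1/2})\quad(t<s).
\]
\end{assumption}

\begin{theorem}[BK, Theorem 3]\label{thm:clt}
In the setting of Theorem~\ref{thm:id}, Assumption~\ref{as:rate} implies
\[
 \sqrt n(\hat v-v)=\frac1{\sqrt n}\sum_{i=1}^n\big(\dr(\tau_H^{(i)})-v\big)+o_p(1),
\]
which converges in law to $\mathcal N\big(0,\E_b[(\dr-v)^2]\big)$.
\end{theorem}

The proof, in Appendix~\ref{apx:clt}, computes the bias exactly, so no Gateaux derivatives are needed.

\subsection{Semiparametric Efficiency}

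To discuss efficiency, the parameter has to be defined at laws near $\Pb$.

\begin{definition}[Model and parameter]\label{def:model}
For a law $P$ of $\tau_H$, define the following operator and its adjoint between the $L_2(P)$ spaces of $(Z_t,A_t)$ and of $(W_t,A_t)$:
\[
 T_{t,P}f=\E_P[\eta_{t,P}f(Z_t,A_t)\mid W_t,A_t],\qquad
 T^*_{t,P}g=\E_P[\eta_{t,P}g(W_t,A_t)\mid Z_t,A_t].
\]
Define $q_{t,P}$ forward in $t$, and then $h_{t,P}$ backward, by
\begin{equation}\label{eq:op}
 T_{t,P}\,q_{t,P}=\frac{\E_P[\eta_{t,P}\mid W_t]}{P(A_t\mid W_t)},\qquad
 T^*_{t,P}\,h_{t,P}=\E_P[\eta_{t,P}I_tY_{t,P}\mid Z_t,A_t],
\end{equation}
where $\eta_{t,P}$ and $Y_{t,P}$ are formed from the functions already defined. The model $\mathcal M$ consists of the laws for which the operators are invertible and the right sides are square integrable. The parameter is $V(P)=\E_P[\sum_a h_{1,P}(W_1,a)]$.
\end{definition}

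This differs in one place from Definition~1 of BK, which prints the first right side in \eqref{eq:op} as $1/\{\E_P[\eta_{t,P}\mid W_t,A_t]\,P(A_t\mid W_t)\}$. The two agree at $t=1$. For $t>1$ the printed version need not return a solution of \eqref{eq:q} at $\Pb$, although BK state and use that it does. For example, if $Z_t=W_t=S_t$ is observed, it gives $q_2=1/(w^2\pi_b^{(2)})$ instead of $1/\pi_b^{(2)}$, where $w$ is the density of $S_2$ under $\Ps{2}$ relative to $\Pb$. Our version matches the moment equations in their Lemma~1.

The next assumption is the part of BK's Assumption~4 that we need. We read its overlap condition for every action, as is necessary for each $h_{t,P}(W_t,a)$ to be defined.

\begin{assumption}[Local invertibility]\label{as:inv}
For every sequence $P_n\to\Pb$ in law there is $c>0$ such that, for $P=P_n$ with $n$ large, all $T_{t,P}$ and $T^*_{t,P}$ are invertible and, for all $t,f,g,a$,
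\[
 \|T_{t,P}f\|_{1,P}\ge c\|f\|_{1,P},\qquad
 \|T^*_{t,P}g\|_{1,P}\ge c\|g\|_{1,P},\qquad
 \big|\E_P[\eta_{t,P}\ind{A_t=a}\mid W_t]\big|\ge c.
\]
\end{assumption}

\begin{theorem}[BK, Theorem 4, with the normalization above]\label{thm:eff}
Under Assumptions~\ref{as:nc}, \ref{as:br}, and~\ref{as:inv}, we have $V(\Pb)=v$, and the efficient influence function of $V$ at $\Pb$ in $\mathcal M$ is $\dr-v$.
\end{theorem}

An estimator of a pathwise differentiable parameter is efficient if it is asymptotically linear with the efficient influence function \citep[Lemma~25.23]{vdV}. Thus $\hat v$ is efficient when Assumption~\ref{as:rate} also holds. Appendix~\ref{apx:eff} proves Theorem~\ref{thm:eff} by holding the outcome bridges fixed along a submodel, so that only the perturbation of the action bridges has to be estimated.

\section{Conclusion}

The identification theorem of proximal reinforcement learning follows from factoring the error of its score into an action residual and an outcome residual. The same factorization yields robustness at each step and a remainder bound that serves for both normality and efficiency. The efficiency result still requires unique bridges, and we have not addressed BK's question of how to remove that restriction.

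\begin{thebibliography}{99}\small

\bibitem[Bennett and Kallus(2024)]{BK}
A.~Bennett and N.~Kallus. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. \emph{Operations Research}, 72:1071--1086, 2024. Numbering follows arXiv:2110.15332.

\bibitem[Chernozhukov et~al.(2018)]{DML}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2022)]{CNSS}
V.~Chernozhukov, W.~Newey, R.~Singh, and V.~Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, 2022.

\bibitem[Cui et~al.(2020)]{Cui}
Y.~Cui, H.~Pu, X.~Shi, W.~Miao, and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. arXiv:2011.08411, 2020.

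\bibitem[Gao et~al.(2025)]{Gao}
Y.~Gao, Y.~Bai, and Y.~Cui. On multiple robustness of proximal dynamic treatment regimes. arXiv:2510.20451, 2025.

\bibitem[Ghassami et~al.(2021)]{Ghassami}
A.~Ghassami, A.~Ying, I.~Shpitser, and E.~Tchetgen Tchetgen. Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. arXiv:2104.02929, 2021.

\bibitem[Jiang and Li(2016)]{JL}
N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.

\bibitem[Kallus et~al.(2021)]{KMU}
N.~Kallus, X.~Mao, and M.~Uehara. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021. Revised version with Z.~Zhang.

\bibitem[Lu et~al.(2022)]{Lu}
M.~Lu, Y.~Min, Z.~Wang, and Z.~Yang. Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. arXiv:2205.13589, 2022.

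\bibitem[Luedtke et~al.(2017)]{Luedtke}
A.~Luedtke, O.~Sofrygin, M.~van der Laan, and M.~Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459, 2017.

\bibitem[Lunceford and Davidian(2004)]{LD}
J.~Lunceford and M.~Davidian. Stratification and weighting via the propensity score in estimation of causal treatment effects: A comparative study. \emph{Statistics in Medicine}, 23:2937--2960, 2004.

\bibitem[Miao et~al.(2022)]{MQZ}
R.~Miao, Z.~Qi, and X.~Zhang. Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. \emph{NeurIPS}, 2022. arXiv:2209.10064.

\bibitem[Miao et~al.(2018)]{MGT}
W.~Miao, Z.~Geng, and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem[Rotnitzky et~al.(2019)]{RSR}
A.~Rotnitzky, E.~Smucler, and J.~Robins. Characterization of parameters with a mixed bias property. arXiv:1904.03725, 2019.

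\bibitem[Shi et~al.(2021)]{Shi}
C.~Shi, M.~Uehara, J.~Huang, and N.~Jiang. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. arXiv:2111.06784, 2021.

\bibitem[van der Vaart(1998)]{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Ying et~al.(2021)]{Ying}
A.~Ying, W.~Miao, X.~Shi, and E.~Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. arXiv:2109.07030, 2021.

\end{thebibliography}

\appendix

\section{Proof of Identification}\label{apx:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{One step.} Fix $t$, work under $\Ps{t}$, and drop the index $t$. Identity \eqref{eq:factor} holds because, by $Y(A)=Y$,
\[
 \sum_a(\alpha_a+1)\beta_a=q(Z,A)\big(IY-h(W,A)\big),\qquad \sum_a\beta_a=Y(E)-\sum_a h(W,a).
\]
Let $\bar\alpha_a$ be $\alpha_a$ with $\bar q$ in place of $q$. Assumption~\ref{as:br} says that $\E[\bar\alpha_a\mid U]=0$, so Assumption~\ref{as:nc} gives
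\begin{equation}\label{eq:abar}
 \E[\bar\alpha_a\mid U,W,E,Y(a)]=0.
\end{equation}
Equation \eqref{eq:h} says that $\E[\ind{A=a}\beta_a\mid Z]=0$. Hence
\begin{equation}\label{eq:zero}
 \E[\alpha_a\beta_a]=\E[\bar\alpha_a\beta_a]+\E\big[(q-\bar q)(Z,a)\,\ind{A=a}\beta_a\big]=0+0.
\end{equation}

\emph{Telescoping.} By \eqref{eq:factor}, \eqref{eq:zero}, and \eqref{eq:po}, and since $R_t$ is unaffected by later actions,
\[
 \Es{t}[\psi_t]=\Es{t+1}[Y_t]=\E_e[R_t]+\gamma\,\Es{t+1}[\psi_{t+1}].
\]
Therefore $\E_b[\psi_1]=v$. By \eqref{eq:rec}, the $t$th term of \eqref{eq:dr} is $\gamma^{t-1}\eta_t\psi_t-\gamma^t\eta_{t+1}\psi_{t+1}$, so $\dr=\psi_1$.

\emph{Integrability.} To see that these expectations exist, let $X$ be either of the two terms of $\beta_a$. Then $\ind{A=a}X$ is square integrable, so $(\alpha_a+1)X$ and $(\bar\alpha_a+1)X$ are integrable by Cauchy--Schwarz. Moreover $\E|X|\le\E|(\bar\alpha_a+1)X|$ by \eqref{eq:abar} and Jensen's inequality.

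\emph{Solvability.} Equation \eqref{eq:q} says that $\E[\alpha_a\mid W]=0$, so $\bar q$ solves it by \eqref{eq:abar}. Let $\bar\beta_a$ be $\beta_a$ with $\bar h$ in place of $h$. The two assumptions give $0=\E[\ind{A=a}\bar\beta_a\mid U]=\Ps{t}(A=a\mid U)\,\E[\bar\beta_a\mid U]$. By positivity and Assumption~\ref{as:nc},
\begin{equation}\label{eq:bbar}
 \E[\bar\beta_a\mid U,Z,A]=0,
\end{equation}
so $\bar h$ solves \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdr}]
The derivation of \eqref{eq:zero} did not use \eqref{eq:q}. If \eqref{eq:q} holds instead of \eqref{eq:h}, then by \eqref{eq:bbar},
\[
 \E[\alpha_a\beta_a]=\E[\alpha_a\bar\beta_a]+\E\big[\alpha_a\,(\bar h-h)(W,a)\big]=0+0.
\]
So every solution $q_t$ of \eqref{eq:q} satisfies
\begin{equation}\label{eq:mirror}
 \Es{t}[\Phi_t(q_t,h,Y)]=\Es{t+1}[Y]\qquad\text{for all $h$ and all outcomes $Y$ at time $t$.}
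\end{equation}
The telescoping is unchanged.
\end{proof}

\section{Proof of Asymptotic Normality}\label{apx:clt}

Assumptions~\ref{as:nc} and~\ref{as:br} are in force from now on. Positivity implies $\pi_b^{(t)}(a\mid S_t)>0$ under $\Ps{t}$, so $\Ps{t+1}\ll\Ps{t}\ll\Pb$. We may therefore take essentially bounded functions to be bounded everywhere. We omit the arguments $(Z_t,A_t)$ and $(W_t,A_t)$ when they are clear.

Let $q_1,\dots,q_{t-1}$ be bounded solutions of \eqref{eq:q}, and let $F$ be a bounded function of $D_{t:H}$. For each $s<t$, apply \eqref{eq:mirror} at time $s$ with $h=0$ and $Y=F\prod_{s<r<t}I_rq_r$. Chaining these equalities gives
\begin{equation}\label{eq:com}
 \E_b[\eta_tF]=\Es{t}[F].
\end{equation}
The following lemma is used for both estimation theorems.

\begin{lemma}\label{lem:rem}
Let $(q_t,h_t)$ solve \eqref{eq:q} and \eqref{eq:h}, and let $\hat\psi$ be the score \eqref{eq:dr} formed from any fixed functions $(\hat q_t,\hat h_t)$. If all these functions are bounded by $M$, then
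\[
 \|\hat\psi-\dr\|_2\le C\sum_t(\delta_t+\kappa_t),\qquad
 |\E_b[\hat\psi]-v|\le C\Big(\sum_{t\le s}\delta_t\kappa_s+\sum_{t<s}\delta_t\delta_s\Big),
\]
where $C$ depends only on $M$, $H$, $|\mathcal A|$, and the reward bound.
\end{lemma}

\begin{proof}
Let $\Delta$ denote a hatted quantity minus its unhatted version. The score is a polynomial in bounded variables, hence Lipschitz in them, which gives the first bound. Since $Y_t$ involves only bridges after time $t$, likewise $\|\Delta Y_t\|_2\le C\sum_{s>t}(\delta_s+\kappa_s)$. Next,
\[
 \hat\psi_t=\Phi_t(q_t,\hat h_t,\hat Y_t)+\Delta q_t\,(I_tY_t-h_t)+\Delta q_t\,(I_t\Delta Y_t-\Delta h_t).
\]
Under $\Ps{t}$, the first term has mean $\Es{t+1}[\hat Y_t]$ by \eqref{eq:mirror}, and the second has mean zero by \eqref{eq:h}. Telescoping as before and using \eqref{eq:com}, we obtain the exact remainder
\[
 \E_b[\hat\psi]-v=\sum_{t=1}^H\gamma^{t-1}\E_b\big[\eta_t\,\Delta q_t\,(I_t\Delta Y_t-\Delta h_t)\big].
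\]
Cauchy--Schwarz gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix a fold and condition on the others. The constant in Lemma~\ref{lem:rem} is $O_p(1)$. So by Assumption~\ref{as:rate}, the average of $\hat\psi-\dr$ over the fold has conditional mean $o_p(n^{-1/2})$ and conditional variance $o_p(n^{-1})$. By Chebyshev's inequality it is $o_p(n^{-1/2})$. Sum over the folds and apply the central limit theorem to the bounded variable $\dr$.
\end{proof}

\section{Proof of Semiparametric Efficiency}\label{apx:eff}

We allow any submodel $P_\epsilon$ through $P_0=\Pb$ with a mean-zero score $\ell\in L_2(\Pb)$ in the sense that
\begin{equation}\label{eq:path}
 (\E_\epsilon-\E_b)[F]=\epsilon\,\E_b[\ell F]+o(\epsilon)\qquad\text{uniformly over }|F|\le1.
\end{equation}
This is differentiability of the density in $L_1$. It holds for submodels differentiable in quadratic mean. By dominated convergence it also holds for BK's submodels, whose density derivatives have an integrable envelope. It suffices to work along an arbitrary sequence $\epsilon\to0$, to which Assumption~\ref{as:inv} applies. Below, $P$ is $\Pb$ or $P_\epsilon$ with $\epsilon$ small, and constants do not depend on $\epsilon$.

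\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{The bridges are bounded.} Write $T=T_{t,P}$. Any square integrable $f'(Z_t,A_t)$ equals $T^*g$ for some $g$, and so
\[
 |\E_P[ff']|=|\E_P[g\,Tf]|\le c^{-1}\|f'\|_{1,P}\,\|Tf\|_{\infty,P}.
\]
Thus $T^{-1}$ has norm at most $1/c$ on $L_\infty(P)$, and by symmetry so does $(T^*)^{-1}$. If $\eta_{t,P}$ is uniformly bounded, Assumption~\ref{as:inv} bounds $P(A_t=a\mid W_t)$ away from zero. Then \eqref{eq:op} bounds $q_{t,P}$, and hence $\eta_{t+1,P}$. After this forward induction, a backward induction bounds $Y_{t,P}$ and $h_{t,P}$ in the same way. We fix versions that obey these bounds everywhere. In particular $P_\epsilon\in\mathcal M$. Taking $dP_\epsilon=(1+\epsilon\ell)\,d\Pb$ with $\ell$ bounded shows that the tangent space consists of all mean-zero functions in $L_2(\Pb)$.

\emph{The parameter is the mean of the score.} Equations \eqref{eq:op} say that for all bounded $g$ and $f$,
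\begin{equation}\label{eq:mom}
 \E_P\Big[\eta_{t,P}\Big(q_{t,P}\,g(W_t,A_t)-\sum_a g(W_t,a)\Big)\Big]=0,\qquad
 \E_P\big[\eta_{t,P}\,f(Z_t,A_t)(I_tY_{t,P}-h_{t,P})\big]=0.
\end{equation}
Write $\psi(q,h)$ for the score \eqref{eq:dr}, which equals $\psi_1$. The second equation, with $t=1$ and $f=q_{1,P}$, gives $V(P)=\E_P[\psi(q_P,h_P)]$. The first shows that $\E_P[\psi(q_P,h)]$ does not depend on $h$. Hence
\begin{equation}\label{eq:V}
 V(P)=\E_P[\psi(q_P,h)]\qquad\text{for every bounded }h.
\end{equation}
At $P=\Pb$, induction on $t$ using \eqref{eq:com} turns \eqref{eq:mom} into \eqref{eq:q} and \eqref{eq:h}. So $V(\Pb)=v$ by Theorem~\ref{thm:id}.

These solutions are the only ones. Indeed, Assumption~\ref{as:inv} and \eqref{eq:com} give
\[
 c\,\E_b|f(Z_t,A_t)|\le\sup_{|g|\le1}\Es{t}[f(Z_t,A_t)g(W_t,A_t)]
\]
for bounded $f$, and by truncation for all $f\in L_1(\Ps{t})$. The right side vanishes for a difference of solutions of \eqref{eq:q}. The same argument with $T^*$, run backward in $t$, applies to \eqref{eq:h}. We may thus write $(q,h)$ for the bridges at $\Pb$, with $\dr=\psi(q,h)$.

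\emph{The action bridges move by $o(|\epsilon|^{1/2})$.} Let $\hat q_t=q_{t,P_\epsilon}$, $\hat\eta_t=\eta_{t,P_\epsilon}$, and $\delta_t=\|\hat q_t-q_t\|_2$. Put
\[
 g=(T^*_{t,\Pb})^{-1}(\hat q_t-q_t),\qquad G=\hat q_t\,g(W_t,A_t)-\sum_a g(W_t,a).
\]
By the first step, $g$ and $G$ can be taken uniformly bounded. Also $\|G\|_2\le C\delta_t$, by the bounded inverse theorem and the lower bound on $\Pb(A_t=a\mid W_t)$. The first equation of \eqref{eq:mom}, at $\Pb$ and at $P_\epsilon$, gives
\[
 \E_b[\eta_tG]=\E_b[\eta_t(\hat q_t-q_t)g]=\delta_t^2,\qquad \E_\epsilon[\hat\eta_tG]=0.
\]
Subtracting, and using Cauchy--Schwarz and \eqref{eq:path},
\[
 \delta_t^2=\E_b[(\eta_t-\hat\eta_t)G]-(\E_\epsilon-\E_b)[\hat\eta_tG]
 \le C\delta_t\Big(\sum_{s<t}\delta_s+|\epsilon|\Big)+o(\epsilon).
\]
Therefore $\delta_t^2\le C^2(\sum_{s<t}\delta_s+|\epsilon|)^2+o(\epsilon)$, and $\delta_t^2=o(\epsilon)$ by induction on $t$.

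\emph{The derivative.} Let $\hat\psi=\psi(\hat q,h)$. Lemma~\ref{lem:rem}, with every $\kappa_t=0$, gives $\E_b[\hat\psi]-v=o(\epsilon)$ and $\|\hat\psi-\dr\|_2\to0$. By \eqref{eq:V} and \eqref{eq:path},
\[
 V(P_\epsilon)-v=(\E_\epsilon-\E_b)[\hat\psi]+\big(\E_b[\hat\psi]-v\big)=\epsilon\,\E_b[\ell\,(\dr-v)]+o(\epsilon).
\]
So $\dr-v$ is a gradient of $V$. It lies in the tangent space, and is therefore the efficient influence function.
\end{proof}

\end{document}
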